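# Optimal Large Deviations for Unequal Probability Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** For arbitrary weights, we determine how unlikely the best sampling procedure can make it that a subset of the population is overrepresented. With prescribed inclusion probabilities the answer is the quasi-convex envelope of an explicit function, and every negatively correlated procedure may fall short of it. With free inclusion probabilities the answer is given by a logistic rule. The same rule attains, up to a polynomial factor, the minimax error probability for estimating a weighted mean.

&nbsp;

A population $[n]=\{1,\dots,n\}$ has weights $w_1\ge\dots\ge w_n>0$ that add to $1$, and a random sample $S$ of $k$ distinct elements is to be drawn, where $2\le k<n$. Think of $S$ as a committee. A coalition $A\subset[n]$ forms after the procedure is announced and before it is run. We want it to be as unlikely as possible that the share of $A$ in the sample is well above its weight $w(A):=\sum_{i\in A}w_i$.

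With $k$ independent draws, a coalition of weight $\alpha$ gets a share of $\alpha+\delta$ or more with probability at most
$$\exp\bigl(-kD(\alpha+\delta\|\alpha)\bigr),\tag{1}$$
where $D$ is the Kullback–Leibler divergence. Answering a question of Nisan, Foster and Hart [2024] give bounds of this type for the pivotal method of Deville and Tillé [1998], which samples without replacement and has $\mathbb P[i\in S]=kw_i$. Further upper bounds for particular procedures follow from Dubhashi, Jonasson, and Ranjan [2007], Brändén and Jonasson [2012], Bertail and Clémençon [2019], and Chauvet and Gerber [2020]. Gaži, Kiayias, and Russell [2023] improve on independent draws by seating the heaviest elements deterministically.

These results leave open how well the *best* procedure does. For equal weights, simple random sampling is optimal by symmetry (Blackwell and Girshick [1954]). For unequal weights, the optimality results that we know concern quadratic loss (Scott and Smith [1975], Gabler [1990]) or the probability of missing a set altogether (Aslam, Popa, and Rivest [2008]). We prove matching upper and lower bounds for four classes:

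- procedures with $\mathbb P[i\in S]=kw_i$ that obey a law of large numbers (Theorem 1);
- all procedures with $\mathbb P[i\in S]=kw_i$, for which the answer can be different (Theorem 2);
- all random committees, with arbitrary inclusion probabilities and voting weights (Theorem 3);
- all designs and all estimators of a weighted mean, including sequential ones (Theorem 4).

Throughout, $c\in(0,1)$ is fixed. The letter $C$ denotes constants that depend only on $c$ (and on $\beta$ in Section 4), and never on $n$, $k$, or the weights. Sets are identified with their indicator vectors. The standard facts (A1)–(A6) are stated in the Appendix.

## 1. The Benchmark

In Sections 1–3 we assume that $x_i:=kw_i\le1$ for all $i$. Let $\Delta:=\{s\in[0,1]^n:\sum_is_i=k\}$. An *$s$-procedure* is a random $k$-set $S$ with $\mathbb P[i\in S]=s_i$ for all $i$. The *cap* of a procedure $\mathfrak X$ is the number of seats to which it holds coalitions of weight $a/k$, except with probability $e^{-r}$:
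$$\operatorname{cap}(\mathfrak X;a,r):=\min\bigl\{m:\ \mathbb P[\,|S\cap A|>m\,]\le e^{-r}\text{ whenever }x(A)\le a\bigr\}.$$

Put $\ell_p(z):=\ln(1-p+pe^z)$. For $s,p\in[0,1]^n$ and $t=(\tau,\rho)$ with $\tau>0$ and $\rho\ge0$, put
$$F(s,t,p):=\tau r+\rho a+\tau\sum_i\Bigl[s_i\,\ell_{p_i}\Bigl(\frac{1-\rho x_i}{\tau}\Bigr)+(1-s_i)\,\ell_{p_i}\Bigl(\frac{-\rho x_i}{\tau}\Bigr)\Bigr],$$
$$M(s)\equiv M(s;a,r):=\inf_t\max_pF(s,t,p).$$
Here $p$ will be a mixed strategy of the coalition, and $\rho$ and $\tau$ are the prices of weight and of luck.

The maximum over $p$ is elementary. With $\lambda=1/\tau$ and $\mu=\rho/\tau$,
$$M(s)=\inf_{\lambda>0,\ \mu\ge0}\frac1\lambda\Bigl[r+\mu a+\sum_iG(s_i,\lambda,\mu x_i)\Bigr],\tag{2}$$
where, writing $\sigma:=(e^b-1)/(e^\lambda-1)$,
$$G(s,\lambda,b):=\begin{cases}0,&s\le\sigma,\\ D(s\|\sigma),&\sigma<s<\sigma e^{\lambda-b},\\ \lambda s-b,&\text{otherwise.}\end{cases}$$

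The function $F$ is convex in $t$, concave in $p$, and affine in $s$ with coefficients in $[0,1]$. Hence
$$|M(s)-M(s')|\le\|s-s'\|_1.\tag{3}$$
Also, $0\le M\le k$ on $\Delta$, and $M$ is nondecreasing in $a$ and $r$. Since $G\ge0$, we have $M(s;\kappa a,\kappa r)\le\kappa M(s;a,r)$ for $\kappa\ge1$. Therefore, when all four parameters are at least $ck/2$,
$$|M(s;a,r)-M(s;a',r')|\le C\bigl(|a-a'|+|r-r'|\bigr).\tag{4}$$

Put $d:=\lceil4\sqrt{k\ln k}\,\rceil$. Since caps also lie in $[0,k]$, we may assume in Sections 2 and 3 that $k$ exceeds a constant depending on $c$.

## 2. Repaired Independent Sampling: Procedure $\mathfrak B$

> **Procedure $\mathfrak B$.** The inputs are $s\in\Delta$, an order on $[n]$, and a list of at most $k^3$ vectors $v\in[0,1]^n$. Draw a set $B$ by including each $i$ independently with probability $s_i$, and repeat until
>
> **(i)** $v\cdot(B-s)\le d$ for every listed $v$, and
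>
> **(ii)** $|B\cap I|\ge s(I)-d$ for every initial segment $I$ of the order.
>
> Add to $B$ the first $d$ elements that it misses (all of them, if there are fewer). Let $S$ consist of the first $k$ elements of the resulting set.

By (A1), a draw is rejected with probability at most $k^3\cdot k^{-6}+k/d^2\le1/2$.

**Lemma 1.** *For every $s\in\Delta$ there is an $s$-procedure $\mathfrak X$ such that $\operatorname{cap}(\mathfrak X;a,r)\le M(s;a,r)+Cd$ for all $a,r\in[ck,k/c]$.*

**Proof.** Fix $a$ and $r$. Choose $t$ with $\max_pF(s,t,p)\le M(s)+1$, and let $p$ be a maximizer. For an unconditioned draw $B$, put $Z_i:=\exp((B_i-\rho x_i)/\tau)$. Then $p_i$ maximizes $\mathbb E\ln(1-p_i+p_iZ_i)$ over $[0,1]$, which is the betting problem of Kelly [1956]. The derivatives in the directions of $0$ and of $1$ are nonpositive, so
$$\mathbb E\,\frac{1}{1-p_i+p_iZ_i}\le1\qquad\text{and}\qquad\mathbb E\,\frac{Z_i}{1-p_i+p_iZ_i}\le1.$$
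Multiply the first inequality over $i\notin A$ and the second over $i\in A$. When $x(A)\le a$, this gives
$$\mathbb E\exp\Bigl(r+\frac{|B\cap A|-F(B,t,p)}{\tau}\Bigr)\le1.$$
Now $F(B,t,p)=F(s,t,p)+v\cdot(B-s)$ for a vector $v\in[0,1]^n$ that does not depend on $A$. If $v$ is listed, then (i), Markov's inequality, and $|S\setminus B|\le d$ yield
$$\mathbb P\bigl[\,|S\cap A|>M(s)+1+2d\,\bigr]\le2e^{-r}.$$
List the vectors $v$ of all pairs of positive integers $a,r\le k/c+2$. For a general pair, use $(\lceil a\rceil,\lceil r\rceil+1)$ and (4). This bounds the cap, whatever the order.

It remains to obtain the exact inclusion probabilities. Given $y\in\mathbb R^n$, order the elements by decreasing $y_i$. By (ii), every initial segment $I$ satisfies
$$|S\cap I|=\min\{k,\ |I|,\ |B\cap I|+d\}\ge s(I),$$
with equality for $I=[n]$. Summation by parts gives $y\cdot S\ge y\cdot s$. Thus no hyperplane strictly separates $s$ from the inclusion vectors of the $n!$ orders, and so $s$ is a convex combination of them. Choose the order at random according to this combination. ∎

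For the lower bounds, let $\mathbb P_p$ be the law of a coalition $A$ that contains each $i$ independently with probability $p_i$. Put $\mathcal T:=[1/k,k]\times[0,k]$.

**Lemma 2.** *Let $a,r\in[ck/2,k/c]$ and $s\in\Delta$, and assume that $F(s,t,p)\ge m\ge0$ for all $t\in\mathcal T$. Then there are affine functions $N,W,K$ on $\Delta$, where $K\ge0$ and $N,W$ have coefficients in $[0,1]$, such that*
$$N(s)\ge m-C,\qquad W(s)\le a+C,\qquad K(s)\le r+1,$$
*and, for every $k$-set $S$,*
$$\mathbb P_p\bigl[\,|S\cap A|\ge N(S)-d,\ \ x(A)\le W(S)+d\,\bigr]\ge e^{-(1+2/k)(K(S)+1)}.\tag{5}$$

**Proof.** Let $t^*=(\tau^*,\rho^*)$ minimize $F(s,\cdot,p)$ on $\mathcal T$. Put
$$q_i:=\ell_{p_i}'\Bigl(\frac{1-\rho^*x_i}{\tau^*}\Bigr)\ \ge\ \bar q_i:=\ell_{p_i}'\Bigl(\frac{-\rho^*x_i}{\tau^*}\Bigr),$$
and, for $z\in\Delta$,
$$N(z):=\sum_iz_iq_i,\qquad W(z):=\sum_ix_i\bigl(z_iq_i+(1-z_i)\bar q_i\bigr),$$
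$$K(z):=\sum_i\bigl(z_iD(q_i\|p_i)+(1-z_i)D(\bar q_i\|p_i)\bigr).$$
The identity $\ell_p(b)=b\,\ell_p'(b)-D(\ell_p'(b)\|p)$ shows that, at $t^*$,
$$\nabla_tF=\bigl(r-K(s),\ a-W(s)\bigr)\qquad\text{and}\qquad F=N(s)+t^*\cdot\nabla_tF.$$
Minimality gives $(t-t^*)\cdot\nabla_tF\ge0$ on $\mathcal T$. Hence
$$N(s)+\tau\bigl(r-K(s)\bigr)+\rho\bigl(a-W(s)\bigr)\ge m\qquad\text{for all }(\tau,\rho)\in\mathcal T.$$
Since $N(s)\le k$, the choices $(1/k,0)$, $(1/k,k)$, and $(k,0)$ give the three inequalities.

Next, let $\mathbb Q$ include each $i$ in $A$ independently, with probability $q_i$ if $i\in S$ and $\bar q_i$ otherwise. Under $\mathbb Q$ the means of $|S\cap A|$ and $x(A)$ are $N(S)$ and $W(S)$, and $D(\mathbb Q\|\mathbb P_p)=K(S)$. By (A1) and $\sum_i x_i^2\le k$, the event in (5) has $\mathbb Q$-probability at least $1-1/k$. Now apply (A2). ∎

**Theorem 1.** *(i) There is a single $x$-procedure $\mathfrak X$ such that, for all $a,r\in[ck,k/c]$,*
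$$\operatorname{cap}(\mathfrak X;a,r)\le M(x;a,r)+C\sqrt{k\ln k}.$$

*(ii) Let $\varepsilon\ge k^{-1/4}$, and let $\mathfrak X$ be any $x$-procedure with $\mathbb E\bigl||S\cap A|-x(A)\bigr|\le\varepsilon^2k$ for every $A$. Then, for all $a,r\in[ck,k/c]$,*
$$\operatorname{cap}(\mathfrak X;a,r)\ge M(x;a,r)-C\varepsilon k.$$

**Proof.** Part (i) is Lemma 1 with $s=x$.

In (ii) we may assume that $\varepsilon$ is small. Use $F$ with the parameters $a':=a-10\varepsilon k$ and $r':=(1-2\varepsilon)r$, and put $m:=M(x;a',r')$. By the minimax theorem there is $p$ with $F(x,t,p)\ge m$ on $\mathcal T$. Apply Lemma 2 with $s=x$.

Since $\mathbb EK(S)=K(x)$, Markov's inequality gives $K(S)\le(1+\varepsilon)(r'+1)$ with probability at least $\varepsilon/2$. By convexity, $\mathbb E|v\cdot(S-x)|\le\varepsilon^2k$ for all $v\in[0,1]^n$. So each of $N(S)$ and $W(S)$ is within $8\varepsilon k$ of its mean except with probability $\varepsilon/8$. The three events hold together with probability at least $\varepsilon/4$.

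Draw $A$ from $\mathbb P_p$, independently of $S$. By (5), and because $\varepsilon k\ge k^{3/4}$,
$$\mathbb P\bigl[x(A)\le a,\ |S\cap A|\ge m-10\varepsilon k\bigr]\ge\frac\varepsilon4\,e^{-(1-\varepsilon)r-C}>e^{-r}.$$
Some fixed $A$ does at least as well, so the cap is at least $m-10\varepsilon k$. Conclude by (4). ∎

**Remark.** Call a sequence of procedures *consistent* if the hypothesis of (ii) holds with $\varepsilon\to0$. The procedures of (i) are consistent, since $|S\setminus B|\le d$ gives $\mathbb E\bigl||S\cap A|-x(A)\bigr|\le2d+4\sqrt k$. So are all procedures with nonpositive pairwise correlations, because then $\operatorname{Var}|S\cap A|\le k$. These include pivotal, Sampford, and conditional Poisson sampling.

## 3. Splitting First

If $x$ is an average of vectors $s$, then the corresponding mixture of $s$-procedures is an $x$-procedure. This is the principle behind the splitting methods of Deville and Tillé [1998]. We now show that one split, followed by Lemma 1, is optimal among all $x$-procedures.

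Put
$$M_*(x;a,r):=\min\bigl\{m:\ x\in\operatorname{conv}\{s\in\Delta:M(s;a,r)\le m\}\bigr\}.$$
This is the quasi-convex envelope of $M$, evaluated at $x$. The minimum is attained by (3) and compactness, and $M_*$ inherits (4). (Such envelopes also appear in cheap talk; see Lipnowski and Ravid [2020].)

**Theorem 2.** *For all $a,r\in[ck,k/c]$,*
$$\Bigl|\min_{\mathfrak X}\operatorname{cap}(\mathfrak X;a,r)-M_*(x;a,r)\Bigr|\le C\sqrt{k\ln k},$$
*where the minimum is over all $x$-procedures.*

**Proof.** For the upper bound, split $x$ into vectors $s$ with $M(s)\le M_*(x)$, and apply Lemma 1 to each.

For the lower bound, fix an $x$-procedure. The difficulty is that the coalition cannot see the sample. We will find polynomially many strategies $p$ that between them handle all the samples in a half-space. Use $F$ and $M$ with the parameters $a':=a-2d$ and $r':=r-d$, and put $m:=M_*(x;a',r')-1$. We may assume that $m\ge4$.

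*Step 1: a half-space.* The point $x$ lies outside the compact set $\operatorname{conv}\{M\le m\}$. So there is $y$ such that $M(s)>m$ for all $s\in\Delta$ with $y\cdot s\ge y\cdot x$. Let $z$ maximize $y\cdot z$ on $\Delta$, and put
$$\Gamma:=\bigl\{s\in\Delta:\ y\cdot\bigl((1-1/k)s+z/k\bigr)\ge y\cdot x\bigr\}.$$
By (3), $M\ge m-2$ on $\Gamma$. The variable $X:=y\cdot(z-S)$ is nonnegative, and $S\notin\Gamma$ means that $(1-1/k)X>\mathbb EX$. By Markov's inequality, $\mathbb P[S\in\Gamma]\ge1/k$.

*Step 2: few strategies suffice.* For each $t\in\mathcal T$, the minimax theorem gives $p^t$ such that $F(s,t,p^t)\ge m-2$ for all $s\in\Gamma$.

Since $|\ell_p(b)|\le|b|$ and $0\le\ell_p'\le1$, on $\Delta\times\mathcal T\times[0,1]^n$ we have $|F|\le Ck^2$ and $|\nabla_tF|\le Ck^3$. Let $\mathcal T_0$ be a $k^{-4}$-net of $\mathcal T$ with at most $Ck^{10}$ points, and fix $s\in\Gamma$. The convex planar sets
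$$\{t\in\mathcal T:F(s,t,p^{t'})\le m-3\},\qquad t'\in\mathcal T_0,$$
have empty intersection, because each $t$ lies outside the set of the nearest $t'$. By Helly's theorem, three of them already have empty intersection.

Let $\Pi$ be the convex hull of the three corresponding vectors $p^{t'}$. Then $\min_{t\in\mathcal T}\max_{p\in\Pi}F(s,t,p)\ge m-3$. By the minimax theorem again, some $p\in\Pi$ has $F(s,\cdot,p)\ge m-3$ on $\mathcal T$.

Multiply the three barycentric coordinates of $p$ by $1-3k^{-3}$, round them up to multiples of $k^{-3}$, and increase the first so that they add to $1$. The resulting point is $p'=(1-3k^{-3})p+3k^{-3}p''$ for some $p''\in\Pi$. Concavity and $|F|\le Ck^2$ give
$$F(s,t,p')\ge m-4\qquad\text{for all }t\in\mathcal T.$$
As $s$ ranges over $\Gamma$, at most $k^{40}$ different vectors $p'$ arise.

*Step 3: guessing.* Choose one of these vectors uniformly at random and draw $A$ from it, independently of $S$. With probability at least $k^{-41}$ we have $S\in\Gamma$, and the chosen vector is the one constructed for $s=S$. Lemma 2, applied with $s=S$, then gives
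$$\mathbb P\bigl[x(A)\le a,\ |S\cap A|\ge m-2d\bigr]\ge k^{-41}e^{-r'-C}>e^{-r}.$$
Thus the cap is at least $m-2d$, and (4) completes the proof. ∎

**Remarks.** *(a)* The gap between $M$ and $M_*$ can be of order $k$; see Section 5.

*(b)* The probabilities of the split and of the order come from convexity arguments, and we make no claim about the cost of computing them. The procedure of the next section is fully explicit.

## 4. The Logistic Procedure $\mathfrak L$

We now drop the requirement $\mathbb P[i\in S]=kw_i$, and with it the assumption $w_i\le1/k$. Fix $\beta\in(0,1)$. For $h\ge0$ put
$$\pi(h):=\frac{\beta e^{-h}}{1-\beta+\beta e^{-h}},\qquad\psi(h):=\beta h+\ell_\beta(-h).$$
The law Bernoulli$(\pi(h))$ has density $e^{h(\beta-y)-\psi(h)}$ with respect to Bernoulli$(\beta)$, and $0\le\psi'\le1$.

For $u>0$ put
$$h_i:=(u-\theta w_i)_+,\qquad g_i:=\max\{u,\theta w_i\}=h_i+\theta w_i,\qquad s_i:=\frac{\pi(h_i)-\pi(u)}{\beta-\pi(u)},$$
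where $\theta=\theta(u)>0$ is determined by $\sum_is_i=k$. This sum increases strictly in $\theta$ from $0$ until it reaches $n$, so $\theta(u)$ is well defined and continuous.

> **Procedure $\mathfrak L$.** Include each $i$ independently with probability $s_i$, and repeat until exactly $k$ elements are included. Give each selected $i$ a vote proportional to $g_i$.

Elements of weight at least $u/\theta$ are thus always selected, with votes proportional to their weights. All others get equal votes when selected, and their $s_i$ follow a logistic curve in $w_i$. Conditioning on the sample size is the rejective sampling of Hájek [1964].

Put
$$\Phi(u):=\theta\delta+\sum_i\psi(h_i)-(n-k)\psi(u),\qquad R:=\sup_{u>0}\Phi(u).$$
In this section we assume that
$$0<\delta\le(1-c)\,\delta_0,\qquad\text{where }\ \delta_0:=\beta\sum_{i>k}w_i.$$
(When $\delta>\delta_0$, both problems below are solved without error by taking the $k$ heaviest elements.)

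**Lemma 3.** *For $y\in[0,1]^n$, put $\hat y:=\beta+\theta^{-1}\sum_{i\in S}g_i(y_i-\beta)$. Under Procedure $\mathfrak L$,*
$$\mathbb P[\hat y-w\cdot y\ge\delta]\le3\sqrt k\,e^{-\Phi(u)}.$$

**Proof.** Write $z_i:=\beta-y_i$. Then
$$\theta(\hat y-w\cdot y)=-\sum_{i\in S}h_iz_i+\sum_{i\notin S}\theta w_iz_i.$$
By the definition of $s_i$, Bernoulli$(\pi(h_i))$ is the mixture of Bernoulli$(\beta)$ and Bernoulli$(\pi(u))$ with proportions $s_i$ and $1-s_i$. Write this in terms of densities and multiply by $e^{-h_iz_i}$. Since $u-h_i=\theta w_i$ unless $s_i=1$, we get
$$s_ie^{-h_iz_i}+(1-s_i)e^{\theta w_iz_i-\psi(u)}=e^{-\psi(h_i)}\qquad\text{for }y_i\in\{0,1\}.$$
By convexity, the left side is at most the right side for $y_i\in[0,1]$. Multiplying over $i$, an unconditioned draw satisfies
$$\mathbb E\exp\bigl(\theta(\hat y-w\cdot y)-(n-|S|)\psi(u)\bigr)\le\exp\Bigl(-\sum_i\psi(h_i)\Bigr).$$
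Restrict to the event $|S|=k$, and apply (A3) and Markov's inequality. ∎

For $h\in[0,\infty)^n$, let $\mathbb P^h$ make the $y_i$ independent Bernoulli$(\pi(h_i))$. Keep $z_i=\beta-y_i$, and put $Y_S:=\sum_{i\notin S}w_iz_i$.

**Lemma 4.** *There is a set $\mathcal N\subset[0,C]^n$ of at most $Ck^3$ vectors with the following property. For every $k$-set $S$ there is $h^S\in\mathcal N$ such that, for every event $\mathcal G$ determined by $(y_i)_{i\in S}$,*
$$\mathbb P^{h^S}[\mathcal G,\ Y_S>\delta]\ge\frac{e^{-R}}{Ck}\,\mathbb E^0\bigl[e^{H_S}\mathbf 1_{\mathcal G}\bigr],\qquad\text{where }H_S:=\sum_{i\in S}h^S_iz_i.$$

**Proof.** By independence and the density formula, it suffices to find $h\in\mathcal N$ with
$$\exp\Bigl(-\sum_{i\in S}\psi(h_i)\Bigr)\,\mathbb P^h[Y_S>\delta]\ge\frac{e^{-R}}{Ck}.\tag{6}$$
When $h_i>0$, direct computation gives
$$s_i=\frac{e^{\theta w_i}-1}{e^u-1}\cdot\frac{1-\pi(h_i)}{1-\beta}.$$
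Otherwise $s_i=1$. In both cases
$$e^{-g_i}(e^{\theta w_i}-1)\le s_i\le\frac{\theta w_i}{(1-\beta)u}.\tag{7}$$
Moreover, $h_i>0$ for all $i\ge k$, since otherwise $s_1=\dots=s_k=1$ and $\sum_is_i>k$.

*Step 1: choosing $u$.* Fix $S$, write $Y=Y_S$, and let $f(u):=\mathbb P^g[Y>\delta]$, which is continuous in $u$. As $u\to0$ we have $\theta<u/w_k\to0$, and so $f(u)\to\mathbb P^0[Y>\delta]\le1-\gamma$, with $\gamma$ as in (A5). On the other hand, Markov's inequality for $\sum_{i\notin S}w_iy_i$ gives
$$1-f(u)\le\frac{\pi(u)\,w(S^c)}{\beta w(S^c)-\delta}\le\frac{\pi(u)}{c\beta}.$$
Hence $f(u)=1-\gamma/2$ for some $u\le U$, where $U$ depends only on $c$ and $\beta$. Fix this $u$.

*Step 2: the overshoot.* Put
$$\xi:=e^{-\theta(Y-\delta)/2}\mathbf 1_{Y>\delta},\qquad\varphi:=\mathbf 1_{Y>\delta}-\xi=\bigl(1-e^{-\theta(Y-\delta)/2}\bigr)_+.$$
Switching $y_i$ from $0$ to $1$ lowers $\varphi$ by an amount between $0$ and $(e^{\theta w_i/2}-1)\xi$, where $\xi$ is evaluated before the switch. By (A4), (7), and $\pi(g_i)\le Ce^{-g_i}$,
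$$\operatorname{Var}^g\varphi\le\sum_i\pi(g_i)(e^{\theta w_i}-1)\,\mathbb E^g\xi^2\le Ck\,\mathbb E^g\xi^2.$$
The variance of $\varphi+\xi=\mathbf 1_{Y>\delta}$ is $(\gamma/2)(1-\gamma/2)$. Therefore $\mathbb E^g\xi^2\ge1/(Ck)$.

Changing measure from $\mathbb P^g$ to $\mathbb P^h$ gives
$$\mathbb P^h[Y>\delta]=\exp\Bigl(\sum_{i\notin S}\bigl(\psi(g_i)-\psi(h_i)\bigr)-\theta\delta\Bigr)\,\mathbb E^g\xi^2.$$
Since $\psi(g_i)\ge\psi(u)$ and $\Phi(u)\le R$, this proves (6) for $h=h(u)$.

*Step 3: rounding.* Let $\omega:=\sum_{i\ge k}w_i$. From (7) and $1\le\sum_{i\ge k}s_i\le k$ we get, for every $u\le U$,
$$\theta\omega\le ke^U\qquad\text{and}\qquad u/\theta\le\omega/(1-\beta).$$
The second inequality shows that $h_i=0$ whenever $w_i>\omega/(1-\beta)$.

Cover the rectangle $[0,U]\times[0,ke^U]$ by at most $Ck^3$ squares of side $(1-\beta)/(2k)$. If two values of $u$ have $(u,\theta\omega)$ in the same square, their vectors $h$ differ by at most $1/k$ in each coordinate. Form $\mathcal N$ by taking one vector $h$ from each occupied square and adding $1/k$ to all its coordinates.

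Every $h(u)$ with $u\le U$ then has some $h'\in\mathcal N$ with $h\le h'\le h+2/k$. Replacing $h$ by $h'$ does not decrease the probability in (6), and it costs at most a factor $e^2$ in the first term. ∎

A *committee* is a $k$-set together with nonnegative votes $v_i$ for its members that add to $1$. Put
$$V(\alpha):=\inf\ \max_{w(A)\le\alpha}\mathbb P[v(A)\ge\beta],$$
where the infimum is over all random committees.

**Theorem 3.** *We have*
$$V(\beta-\delta)\le3\sqrt k\,e^{-R}\qquad\text{and}\qquad V\bigl(\beta-\delta+C\|w\|_2\bigr)\ge e^{-R-C\sqrt k}.$$
*The upper bound is given by Procedure $\mathfrak L$.*

**Proof.** Under Procedure $\mathfrak L$ with $y=A$, the event $v(A)\ge\beta$ is the event $\hat y\ge\beta$. So Lemma 3 gives the upper bound.

For a fixed committee $(S,v)$, let $\mathcal G$ be the event
$$\sum_{i\in S}v_iz_i\le0,\qquad H_S\ge-C\sqrt k,\qquad\sum_{i\in S}w_iz_i\ge-C\|w\|_2.$$
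By (A5) and Chebyshev's inequality, $\mathbb P^0[\mathcal G]\ge\gamma/2$ for a suitable $C$. On $\mathcal G\cap\{Y_S>\delta\}$, the set $A=\{i:y_i=1\}$ has $v(A)\ge\beta$ and $w(A)\le\beta-\delta+C\|w\|_2$.

Draw $h$ uniformly from $\mathcal N$ and $y$ from $\mathbb P^h$. By Lemma 4, these two inequalities hold with probability at least $e^{-R-C\sqrt k}$, for every $(S,v)$. Average over the random committee and fix the best $A$. ∎

We turn to estimation, and take $\beta=1/2$. A *strategy* observes $k$ coordinates of an unknown $y\in[0,1]^n$ and outputs an estimate $\hat y$ of $w\cdot y$. It may randomize, and the estimator is arbitrary. Put
$$\mathcal R:=\inf\ \sup_{y\in[0,1]^n}\mathbb P\bigl[\,|\hat y-w\cdot y|>\delta\,\bigr],$$
where the infimum is over strategies that choose the sample in advance. Define $\mathcal R_{\rm seq}$ in the same way, but allow each element to be chosen after the earlier values have been seen.

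**Theorem 4.** *For $\beta=1/2$,*
$$\frac{e^{-R}}{Ck^5}\le\mathcal R\le6\sqrt k\,e^{-R}\qquad\text{and}\qquad e^{-R-C\sqrt{k\ln k}}\le\mathcal R_{\rm seq}\le\mathcal R.$$
*The upper bound is given by Procedure $\mathfrak L$ with the estimator of Lemma 3.*

**Proof.** The upper bound is Lemma 3, applied to $y$ and to $1-y$.

For the lower bounds, draw $h$ uniformly from $\mathcal N$, draw $y$ from $\mathbb P^h$, and replace $y$ by $1-y$ with probability $1/2$. It suffices to bound the error probability of deterministic strategies under this prior.

On $\{0,1\}^n$ such a strategy has $2^k$ possible records $(S,(y_i)_{i\in S})$. They are disjoint events, each of $\mathbb P^0$-probability $2^{-k}$. Given the record, $w\cdot y$ equals a known constant minus $Y_S$. So the estimate errs either on all of $\{Y_S>\delta\}$ or on all of $\{Y_S<-\delta\}$.

In the first case apply Lemma 4 with $\mathcal G$ the record. In the second apply it with $\mathcal G$ the opposite pattern on $S$, and use the symmetry of the prior. Summing over the records, the error probability is at least
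$$\frac{e^{-R}}{Ck^4}\,\mathbb E^0e^{-|H_S|}.$$

Suppose first that $S$ is chosen in advance. Reversing the signs of its $z_i$ one at a time takes $H_S$ to $-H_S$ in $k$ steps of bounded size. So one of the $k+1$ sign vectors encountered has $|H_S|\le C$. Each of them is uniformly distributed, which gives $\mathbb P^0[|H_S|\le C]\ge1/(k+1)$.

In the sequential case, for each fixed $h\in\mathcal N$ the sum $\sum_{i\in S}h_iz_i$ is the final value of a $\mathbb P^0$-martingale with $k$ bounded differences. By (A1) and a union bound over $\mathcal N$, we have $\mathbb P^0[|H_S|\le C\sqrt{k\ln k}\,]\ge1/2$. ∎

**Remarks.** *(a)* The slack in Theorem 3 is at most $C\sqrt{w_1}$. Some slack is needed, because an element heavier than $\alpha$ can safely be given all the votes. Theorem 4 needs none.

*(b)* Choosing an affine estimator through its exponential moments is an idea of Juditsky and Nemirovski [2009], who obtain constant-factor guarantees for a given observation scheme. Here the scheme is optimized too, and the exponent is exact.

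## 5. Using the Bounds

**Comparison with independent draws.** The substitution $q=\ell_p'(-b)$ gives
$$G(s,\lambda,b)=\max_{0\le q\le1}\bigl[s\,\ell_q(\lambda)-\ell_q(b)\bigr].$$
Use $\ell_q(b)\ge qb$ in (2), and let $\mu$ be the slope of the concave function $q\mapsto\ell_q(\lambda)$ at $q=\alpha$. This yields
$$M(x;\alpha k,r)\le\inf_{\lambda>0}\frac{r+k\,\ell_\alpha(\lambda)}{\lambda},$$
which is (1) in terms of seats. So the benchmark is never worse than (1), and the discarded terms $\ell_q(b)-qb$ are the gain from not replacing.

The pivotal method need not collect this gain. Let all $x_i=1/2$ and $\alpha=1/2$. Run in order, it picks one element from each consecutive pair, so a coalition with one element in each pair gets Binomial$(k,1/2)$ seats. Simple random sampling has twice the exponent.

For a numerical example, take $\alpha=1/5$ and $\beta=1/3$, as Foster and Hart do. Let $k$ elements have weight $1/(2k)$ each, and spread the other half of the weight over elements of negligible weight. For large $k$ the bounds are about $e^{-Ek}$, with $E$ as follows.

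| Bound | $E$ |
|---|---|
| Foster and Hart's bound for the in-order pivotal method | $0.039$ |
| Independent draws, (1) | $0.049$ |
| Theorem 1, at $\lambda=0.9$ and $\mu=1.04$ | $0.064$ |
| Theorem 3, at $\pi(u)=0.149$ | $0.070$ |

In the last row the heavy elements have $s_i\approx0.55$, where proportionality would give $0.5$.

**Negative correlation can be suboptimal.** Let $k$ be divisible by $6$, let $\alpha=1/8$, and take the following population of size $4k$.

| | Light | Middle | Heavy |
|---|---|---|---|
| Number of elements | $4k/3$ | $2k$ | $2k/3$ |
| $x_i$ | $1/8$ | $1/4$ | $1/2$ |
| Number sampled on heads | $0$ | $k$ | $0$ |
| Number sampled on tails | $k/3$ | $0$ | $2k/3$ |

Toss a fair coin and sample uniformly within each class. This is an $x$-procedure. On either outcome, the $k/2$ lightest members of the sample have total weight exactly $1/8$. So a coalition of weight $1/8$ *never* gets more than half the seats.

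Under consistent $x$-procedures, by contrast, with probability at least $1/2$ the sample has $k/6+o(k)$ light members and $k/2+o(k)$ middle ones. Some such sample has probability at least $2^{-4k-1}>e^{-3k}$. Its light members, together with $5k/12-o(k)$ of its middle members, have weight at most $1/8$. Hence every consistent sequence of procedures, and in particular every negatively correlated one, has
$$\operatorname{cap}(\mathfrak X;k/8,3k)\ge 7k/12-o(k).$$

## Appendix. Standard Facts

- **(A1)** *Tail bounds.* Let $X$ be a sum of martingale differences that lie in intervals of lengths $c_i$. Then $\mathbb P[X\ge d]\le\exp(-2d^2/\sum c_i^2)$ (Azuma–Hoeffding). If the terms are independent and bounded by $1$, with total variance at most $k$, then $\mathbb P[X\ge d]\le\exp(-d^2/(2k+2d/3))$ (Bernstein). In that case the probability that some partial sum exceeds $d$ in absolute value is at most $k/d^2$ (Kolmogorov).

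- **(A2)** *Change of measure.* For every event $\mathcal G$, $D(\mathbb Q\|\mathbb P)\ge\mathbb Q[\mathcal G]\ln(1/\mathbb P[\mathcal G])-\ln2$.

- **(A3)** *Hitting the mean.* A sum of $n$ independent Bernoulli variables with integer mean $k$, where $0<k<n$, equals $k$ with probability at least $\mathbb P[\mathrm{Binomial}(n,k/n)=k]$ (Hoeffding [1956], Theorem 5). By Stirling's formula this is at least $1/(3\sqrt k)$.

- **(A4)** *Efron–Stein inequality.* For independent bits $y_i$,
$$\operatorname{Var}\varphi\le\sum_i\mathbb P[y_i=1]\ \mathbb E\bigl[\mathbf 1_{y_i=0}\,(\varphi(y)-\varphi(y+e_i))^2\bigr].$$

- **(A5)** *Both signs occur.* If the $y_i$ are independent Bernoulli$(\beta)$, then every $X=\sum_iv_i(\beta-y_i)$ has $\mathbb P[X\le0]\ge\gamma:=1/(4L)$, where $L:=3+1/(\beta(1-\beta))$. Indeed, $\mathbb EX^4\le L(\mathbb EX^2)^2$, so Hölder's inequality gives $(\mathbb E|X|)^2\ge\mathbb EX^2/L$. On the other hand, $(\mathbb E|X|)^2=4(\mathbb EX_-)^2\le4\,\mathbb EX^2\,\mathbb P[X\le0]$.

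- **(A6)** *Minimax and Helly theorems.* A continuous convex–concave function on a product of compact convex sets has $\min\max=\max\min$. If finitely many convex sets in the plane have empty intersection, then so do some three (or fewer) of them.
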